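# Energy Scale Degradation from a Single Spin Flip: A Short Proof of the Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse quantum annealer represents each logical spin by a chain of qubits, and strong chains force the whole Hamiltonian to be scaled down. Dinh and Cong showed that a spin of degree $\Delta$ can force a rescaling of order $\sqrt\Delta$. We prove this bound by flipping one spin and applying one line of elementary inequalities. The proof evaluates no partition function, gives the same constant, and lowers the degree threshold by a factor of four. It also shows that the printed statement needs a correction at high temperature, and identifies exactly when. We then consider their conductance criterion for unbroken ground states. It is false as printed, by a factor of two. We prove the corrected criterion and show that it is optimal for every chain.

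## 1. Introduction

Solving an Ising problem on sparse hardware requires a minor-embedding, in which each logical spin becomes a chain of qubits joined by couplings of strength $\lambda$. Weak chains break. Strong chains exceed the hardware's coupling range, and the resulting rescaling raises the effective temperature.

Dinh and Cong [3] quantify this trade-off in a Gibbs sampling model. Their central result, which gives their paper its title, is the *square-root law* [3, Lemma 4.2]: keeping the chain of a certain star of degree $\Delta$ intact with probability $\delta$ requires $\lambda\ge C_\delta\sqrt\Delta$. They also present a conductance criterion [3, Theorem 5.1] as a main result. We treat both.

- **The square-root law has a short proof** (Theorem 3.1). When the chain is intact, half of its neighbors feel no field and behave as fair coins. The odds of a break are therefore a moment generating function of fair coins.
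- **We recover the printed statement at every temperature at which it is true** (Corollary 3.2). These are exactly the inverse temperatures with $\cosh 2\beta\ge e^{1/4}$, including all $\beta\ge0.37$. Theorem 3.1 itself holds for all $\beta$.
- **The same identity gives exponential decay** of the solution probability, uniformly in $\lambda$ (Corollary 3.3).
- **The conductance criterion cannot be proved as stated.** The correct threshold is $1/\Phi$ rather than $1/(2\Phi)$, and the spectral version needs the same correction (Theorems 4.1 and 4.2).

**Related work.** Venturelli et al. [8] found square-root scaling of the chain strength for fully connected spin glasses. Raymond et al. [7] explained it heuristically by the random torque that neighbors exert on the two halves of a chain. Our fair coins are an exact instance of that picture.

The model, the star instance and the constant $C_\delta$ are due to Dinh and Cong. Theirs is the only proof of the bound that we know, and our inequality (4) also occurs in it as an intermediate step. We shorten both the derivation of (4) and the deduction from it. Our tool is the standard perturbation identity of Zwanzig [9]. Marshall, Di Gioacchino and Rieffel [6] earlier compared the Gibbs weights of broken and intact chains.

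For ground states, the idea of flipping part of a broken chain goes back to Choi [2]. Fang and Warburton [4] and Lobe and Kaibel [5] developed it into cut conditions. For trees, the sufficiency part of Theorem 4.1 follows from [4, Theorem 2.7]. In Section 4 we claim no new method, only the correction to [3] and its optimality.

**Organization.** Section 2 fixes the model. Section 3 proves the square-root law. Section 4 treats the conductance and spectral bounds, and Section 5 concludes. The appendix proves the supplementary statements. No proof relies on a cited result.

## 2. Preliminaries

### 2.1 Embedded Ising Hamiltonians

The physical spins $s_u\in\{\pm1\}$ are partitioned into connected graphs $C_1,\dots,C_n$, called *chains*. For a chain strength $\lambda\ge0$, the embedded Hamiltonian is

$$
H(s)=\sum_u h_us_u+\sum_{uv\text{ between chains}}J_{uv}s_us_v-\lambda\sum_i\sum_{uv\in E(C_i)}s_us_v .
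$$

A configuration is *consistent* if it is constant on every chain, and *broken* otherwise.

### 2.2 Gibbs Sampling with Energy Rescaling

Let $J=|J_{\min}|>0$ be the largest ferromagnetic strength the hardware allows, and let $\beta>0$ be its inverse temperature. As in [3, Section 4], the problem's own coefficients fit the hardware ranges. The rescaling factor and the effective inverse temperature are then

$$
\mathcal E_\lambda=\max\{1,\lambda/J\},\qquad b=\beta/\mathcal E_\lambda .
$$

In particular, $b\lambda\le\beta J$. The machine samples $s$ with probability $P(s)\propto e^{-bH(s)}$, and $P_{cc}$ is the probability that the sample is consistent.

Let $\tau$ flip a fixed set of spins. Summing $P(\tau s)=P(s)\,e^{-b(H(\tau s)-H(s))}$ over a nonempty event $A$ gives

$$
\frac{P(\tau A)}{P(A)}=\mathbb E\Big[e^{-b(H(\tau s)-H(s))}\ \Big|\ A\Big]. \tag{1}
$$

## 3. Energy Scale Degradation for High-degree Spins

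The star of [3] has a center $s_c$ and $\Delta=2l$ leaves $x_1,\dots,x_l,y_1,\dots,y_l$. With $X=\sum_i x_i$ and $Y=\sum_j y_j$, its Hamiltonian is $H_{\rm star}=(s_c+1)X+(s_c-1)Y$. Embedding the center as a chain $\{s_1,s_2\}$ gives

$$
H=-\lambda s_1s_2+(s_1+1)X+(s_2-1)Y. \tag{2}
$$

For $\delta\in(0,1)$, put

$$
K=2\beta J+\ln\frac{2(1-\delta)}{\delta}.
$$

The constants of [3, Lemma 4.2] are $C_\delta=\beta J/\sqrt{2K}$ and $\Delta_0=8K$.

### 3.1 The Square-Root Law

**Theorem 3.1 (Energy Scale Degradation).** *If $P_{cc}\ge\delta$, then $K>0$. If also $\Delta\ge 2K=\Delta_0/4$, then*

$$
\mathcal E_\lambda\ge\beta\sqrt{\frac{\Delta}{2K}},\qquad\text{equivalently}\qquad \max\{\lambda,J\}\ge C_\delta\sqrt\Delta .
$$

*Proof.* Write $p_{+-}$ for the probability that $(s_1,s_2)=(+,-)$, and similarly for the other signs. Given $(+,+)$, the $y_j$ do not appear in $H$, so they are independent fair signs. Flipping $s_2$ adds $2\lambda-2Y$ to the energy, so (1) gives

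$$
\frac{p_{+-}}{p_{++}}=\mathbb E\,e^{-2b\lambda+2bY}=e^{-2b\lambda}\cosh^l(2b).
$$

Flipping $s_1$ from $(-,-)$ gives the same value for $p_{+-}/p_{--}$, with $-X$ in place of $Y$. Since $P_{cc}=p_{++}+p_{--}$,

$$
P_{cc}\cosh^l(2b)=2e^{2b\lambda}\,p_{+-}. \tag{3}
$$

Now $P_{cc}\ge\delta$, $p_{+-}\le1-\delta$ and $b\lambda\le\beta J$, so

$$
\cosh^l(2b)\le e^K. \tag{4}
$$

In particular, $K>0$. If $\Delta\ge2K$, then $K/l\le1$. Since $e^t\le1+2t$ on $[0,1]$,

$$
1+2b^2\ \le\ \cosh 2b\ \le\ e^{K/l}\ \le\ 1+2K/l .
$$

Thus $b^2\le K/l=2K/\Delta$, which is the claim because $\mathcal E_\lambda=\beta/b$. ∎

**Comparison with the original proof.** The proof in [3] evaluates four partition functions, derives a closed form for $P_{cc}$ as a separate lemma, and inverts it. It then uses $\ln\cosh z\ge z^2/4$ under the assumption $z=2b\le1$. A final step checks that assumption using the bound derived from it, which is circular as written. The proof above needs neither the closed form nor the final step. Its lower bound on $\cosh$ holds everywhere, and the quantity that must be small, $K/l$, is small by hypothesis.

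### 3.2 Recovering the Printed Statement

Lemma 4.2 of [3] asserts that

$$
P_{cc}\ge\delta\ \text{ and }\ \Delta>\Delta_0\quad\Longrightarrow\quad\lambda\ge C_\delta\sqrt\Delta. \tag{5}
$$

Its proof substitutes $b=\beta J/\lambda$, which presumes $\lambda\ge J$. In that case (5) is immediate from Theorem 3.1, for every $\beta$.

Suppose instead that $\lambda<J$. Then $b=\beta$, and the hypotheses of (5) together with (4) give $\cosh2\beta\le e^{K/l}<e^{1/4}$. So this case can arise only at high temperature. This proves the first sentence of the next corollary. Appendix A.1 proves the second.

**Corollary 3.2 (Exact Range of Validity).** *Implication (5) holds whenever $\lambda\ge J$, and it holds for all $\lambda\ge0$ when $\cosh2\beta\ge e^{1/4}$. For every $\beta$ with $\cosh2\beta<e^{1/4}$ and every $J$, it fails for some $\lambda$, $\delta$ and $\Delta$.*

**Longer chains.** Replace $\{s_1,s_2\}$ by any chain split into two parts joined by $k$ edges. Attach the $x_i$ to one part and the $y_j$ to the other. Flipping a whole part replaces $2\lambda$ by $2k\lambda$ in the proof, so Theorem 3.1 holds with $K=2k\beta J+\ln(2(1-\delta)/\delta)$. A path with one leaf per qubit, split in the middle, has $k=1$. The same bound therefore holds on hardware of maximum degree three.

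### 3.3 Solution Probability Reduction

Let $P^{\rm sparse}_{\rm solve}$ be the probability that a sample of (2) is consistent and encodes a ground state of $H_{\rm star}$. Identity (3) shows that no choice of $\lambda$ avoids exponential decay (Appendix A.2).

**Corollary 3.3 (Uniform Exponential Decay).** *For all $\lambda\ge0$ and $\Delta=2l\ge2$,*

$$
P^{\rm sparse}_{\rm solve}\le 2e^{2\beta J}\Big(\frac{3\sqrt3}{8}\Big)^{\Delta/2}.
$$

The base $3\sqrt3/8<0.65$ does not depend on the temperature.

## 4. Conductance-Based Bounds for Chain Strength

For a qubit $u$ in a chain $C$, let $a_u=|h_u|+\sum_{v\notin C}|J_{uv}|$. For $S\subset C$, write $\bar S=C\setminus S$ and $\operatorname{Vol}(S)=\sum_{u\in S}a_u$. Let $\operatorname{cut}(S)$ count the chain edges between $S$ and $\bar S$. The *conductance* of $C$ is

$$
\Phi(C)=\min_{0<\operatorname{Vol}(S)\le\operatorname{Vol}(\bar S)}\frac{\operatorname{cut}(S)}{\operatorname{Vol}(S)},
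$$

where an empty minimum is $\infty$. Theorem 5.1 of [3] asserts that $\lambda>\max_i 1/(2\Phi(C_i))$ makes the ground state consistent.

**Example.** The star (2) contradicts this. Its only nontrivial chain has one edge and two qubits of weight $l$, so $\Phi=1/l$. Every consistent configuration has energy at least $-\lambda-2l$. The broken configuration with $(s_1,s_2)=(+,-)$, $X=-l$ and $Y=l$ has energy $\lambda-4l$. Hence every ground state is broken for $\lambda<l$, although the claimed threshold is $l/2$. For $l=1$ and $\lambda=3/4$, the two energies are $-2.75$ and $-3.25$.

The missing factor arises because reversing a term of the Hamiltonian changes it by *twice* its magnitude. Restoring it gives the following statement.

**Theorem 4.1 (Sharp Chain Strength via Conductance).**

1. *If $\lambda>\max_i1/\Phi(C_i)$, then every ground state is consistent.*
2. *Every connected graph $C$ on at least two vertices, with any weights $a_u>0$, occurs as the only nontrivial chain of an embedded problem whose ground states are all broken for $0\le\lambda<1/\Phi(C)$.*

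*Proof.* Suppose a chain $C$ is broken, and flip whichever of its two sign classes has smaller volume, say $S$. This repairs $\operatorname{cut}(S)\ge1$ chain edges. The other terms that change sign have total magnitude $\operatorname{Vol}(S)\le\operatorname{cut}(S)/\Phi(C)$. The energy therefore changes by at most

$$
2\operatorname{Vol}(S)-2\lambda\operatorname{cut}(S)<0,
$$

so the configuration was not a ground state. Part 2 is proved in Appendix A.3. ∎

### 4.1 Spectral Form of the Bound

For a nontrivial chain $C$ with positive weights, let $L$ be its graph Laplacian and $D=\operatorname{diag}(a_u)$. Let $\mu(C)$ be the second smallest eigenvalue of $D^{-1/2}LD^{-1/2}$. Theorem 5.2 and the algorithm of [3] use the threshold $1/\mu$, which must also be doubled.

**Theorem 4.2 (Sharp Spectral Bound).** *If $\lambda>2/\mu(C_i)$ for every nontrivial chain, then every ground state is consistent. The constant $2$ cannot be lowered.*

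*Proof.* We use the standard test vector for the easy half of Cheeger's inequality [1]. Let $S$ attain $\Phi(C)$. Put $f=1/\operatorname{Vol}(S)$ on $S$ and $f=-1/\operatorname{Vol}(\bar S)$ on $\bar S$. Then $\sum_u a_uf_u=0$, so

$$
\mu(C)\le\frac{f^{\mathsf T}Lf}{f^{\mathsf T}Df}
=\operatorname{cut}(S)\Big(\frac1{\operatorname{Vol}(S)}+\frac1{\operatorname{Vol}(\bar S)}\Big)\le2\Phi(C).
$$

Theorem 4.1 now applies. For the star, $\mu=2/l$, and all ground states are broken for $\lambda<l=2/\mu$. ∎

## 5. Conclusion

The square-root law comes from comparing two factors. The hardware caps the Gibbs penalty for breaking a chain edge at $e^{2\beta J}$, while $l$ free neighbors reward the break by $\cosh^l(2b)\ge(1+2b^2)^l$. Keeping the chain intact with fixed probability therefore forces $b=O(1/\sqrt l)$.

For ground states, the worst-case threshold is exactly the inverse conductance. Chain strengths computed from the conductance or spectral formulas of [3] should be doubled to guarantee consistency.

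## A. Appendix

### A.1 Proof of Corollary 3.2

It remains to give the counterexample. Let $c=\cosh2\beta<e^{1/4}$ and take $\lambda=0$. The two halves of (2) are then independent, and summing over the leaves gives

$$
P(s_1=+)=P(s_2=-)=\frac{c^l}{1+c^l}.
$$

Choose $\delta=P_{cc}=2c^l/(1+c^l)^2$. For all large $l$,

$$
0<K=2\beta J+\ln(c^l+c^{-l})\le2\beta J+\ln2+l\ln c<l/4 .
$$

Thus $\Delta>8K=\Delta_0$, yet $\lambda=0<C_\delta\sqrt\Delta$. By continuity, these strict inequalities persist for small $\lambda>0$ with $\delta=P_{cc}(\lambda)$. ∎

### A.2 Proof of Corollary 3.3

Given $(+,+)$, the sample encodes a ground state exactly when every $x_i=-1$. Given $(-,-)$, it does so exactly when every $y_j=+1$. In each case these are $l$ independent events of probability $q=e^{2b}/(2\cosh2b)$. By (3),

$$
P^{\rm sparse}_{\rm solve}=P_{cc}\,q^l\le2e^{2\beta J}\Big(\frac q{\cosh2b}\Big)^l .
$$

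Finally, $(q/\cosh2b)^2=4q^3(1-q)\le27/64$, with the maximum at $q=3/4$. ∎

### A.3 Proof of Theorem 4.1, Part 2

Let $S$ attain $\Phi(C)$. Set $\sigma_u=+1$ on $S$ and $\sigma_u=-1$ on $\bar S$. Attach a new leaf $x_u$ to each $u\in C$ and take

$$
H=-\lambda\sum_{uv\in E(C)}s_us_v+\sum_{u\in C}a_u(s_u+\sigma_u)x_u .
$$

This embeds the logical star $\sum_u a_u(s_c+\sigma_u)x_u$, and the chain has the prescribed weights. Minimizing over the leaves turns the second sum into $-2\operatorname{Vol}(\{u:s_u=\sigma_u\})$.

The best consistent configuration therefore has energy $-\lambda|E(C)|-2\operatorname{Vol}(\bar S)$. The choice $s=\sigma$ has energy

$$
-\lambda|E(C)|+2\lambda\operatorname{cut}(S)-2\operatorname{Vol}(S)-2\operatorname{Vol}(\bar S),
$$

which is strictly smaller when $\lambda<\operatorname{Vol}(S)/\operatorname{cut}(S)=1/\Phi(C)$. ∎
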